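# $H_\infty$ Filtering with Delayed Road Information: An LMI Design with a Sharp Guarantee of Near-Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $H_\infty$ filtering for a stable linear plant, such as a vehicle suspension, driven by a scalar road signal modeled as an integrator. The road signal reaches the filter with an unknown delay that may vary arbitrarily in a given interval. We give a single linear matrix inequality (LMI) that yields a filter with a certified attenuation level, and we prove a converse. For any $\eta>0$, the certified level is at most $\sqrt{1+\pi^2/8}+\eta\approx1.495+\eta$ times the best level of any stable linear time-invariant filter. The number of additional filter states depends only on $\eta$ and the delay bounds, and the constant is sharp for this LMI. If the sensor noises enter through separate channels and every onboard sensor is noisy, the design is also within a factor $2.27+\eta$ of every causal estimator, including nonlinear and time-varying ones.

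## 1 Introduction

A vehicle can improve its suspension state estimates by downloading the road profile, but the data arrive with a varying delay. Li, Kolmanovsky, Atkins, Lu and Filev [1] posed this as an $H_\infty$ filtering problem and gave sufficient LMI conditions. A related moving horizon scheme appears in [2]. A sufficient condition does not tell the designer how much performance has been given up. In fact, the integrator in the road model makes the LMIs of [1] infeasible at every attenuation level (Section 5.1).

For a known constant measurement delay, $H_\infty$ estimation has an exact solution [3]. See [4, 5] for convex observer designs with constant delays. For an unknown time-varying delay, the established tools are Lyapunov–Krasovskii functionals, small-gain arguments and integral quadratic constraints [6–8]. Closest to our design is the two-term approximation, which replaces the delayed signal by the average of its values at the extreme delays [9]. It was applied to filtering in [10], and the same center is used in the recent approach of [11].

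These time-varying results are sufficient conditions. Converse small-gain theorems [12] concern arbitrary norm-bounded operators, a much larger class than delays. The $\pi/2$ bound of [13] compares an LMI with a quadratic Lyapunov test, not with the true performance. We know of no earlier bound on the gap between an LMI design and the true optimum for this filtering problem.

This paper proves such a bound for the model of [1]. The design uses known ingredients: the two-term approximation, Padé approximants and a multiplier-based estimator LMI (cf. [14]). The contribution is the converse, which shows that varying delays can actually produce, up to an absolute constant, the worst case for which the LMI is designed. The lower bound for nonlinear estimators adapts the classical test by disturbances that give zero output [15].

Section 2 formulates the problem. Section 3 analyzes the performance of a given estimator. Section 4 contains the design and the main result, Theorem 3. Section 5 treats the quarter-car and proves sharpness, and Section 6 concludes.

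## 2 Problem formulation

Consider
$$
\begin{aligned}
\dot x&=Ax+B_rv+B_ww, & \dot v&=D_rw, & z&=Ex,\\
y_0&=C_0x+D_0w, & y_1(t)&=v(t-\tau(t))+D_1w(t).
\end{aligned}\tag{1}
$$
Here $v$ is the scalar road velocity, $w$ collects all disturbances, and $y=(y_0,y_1)$ is measured. This is the augmented system of [1], with arbitrary dimensions and arbitrary $E$. Signals vanish for $t<0$, and initial states are zero unless stated otherwise. We write $\|\cdot\|$ and $\|\cdot\|_T$ for the $L_2$ norms on $[0,\infty)$ and $[0,T]$.

**Assumption 1.** $A$ is Hurwitz and $d:=|D_r|>0$. The delay is any measurable function with values in $[\tau_m,\tau_M]$, where $0\le\tau_m<\tau_M$. We put $\ell=(\tau_M-\tau_m)/2$.

As in [1], there is no bound on the rate of the delay. The next assumption is needed only for the comparison with general causal estimators.

**Assumption 2.** The disturbance splits as $w=(w_x,n_0,n_1)$, where $B_ww$ and $D_rw$ depend only on $w_x$. Moreover, $D_0w=\Sigma n_0$ with $\Sigma$ invertible, and $D_1w=\sigma n_1$ with $\sigma\ge0$.

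A *causal estimator* is any map $\Phi:y\mapsto\hat z$ for which $\hat z|_{[0,T]}$ depends only on $y|_{[0,T]}$, for every $T$. Its level $\gamma(\Phi)$ is the least $\gamma$ such that the error $e=z-\hat z$ satisfies $\|e\|\le\gamma\|w\|$ for all $w\in L_2$ and all admissible delays. Define
$$
\gamma_{\rm lin}=\inf_{K\in H_\infty}\gamma(K),\qquad \gamma_{\rm all}=\inf_{\Phi\ \rm causal}\gamma(\Phi).
$$
The first infimum is over all real, stable, linear time-invariant filters, of finite or infinite order.

Let $\bar N(s)=\frac12(e^{-s\tau_m}+e^{-s\tau_M})$ and $\bar v=\bar Nv$, and put
$$
(\delta w)(t)=\tfrac12\big(v(t-\tau_m)-v(t-\tau_M)\big)=\tfrac12\int_{t-\tau_M}^{t-\tau_m}D_rw\,ds .
$$
The *two-term model* is (1) with $y$ replaced by
$$
\bar y=(y_0,\ \bar v+q+D_1w),\tag{2}
$$
where $q$ is a free input. The true measurement corresponds to $q(t)=v(t-\tau(t))-\bar v(t)$. Let $J$ be the column that inserts a scalar into the last component of $y$.

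We close this section with four lemmas. The first collects standard facts.

**Lemma 1** ([16] for (i) and (ii), [17] for (iii)).

(i) For symmetric $\Psi$, some $Y$ satisfies $\Psi-U^TYV-V^TY^TU<0$ if and only if $\Psi$ is negative definite on $\ker U$ and on $\ker V$.

(ii) If $\Theta\ge0$ and $\Psi$ is negative definite on $\ker\Theta$, then $\Psi-k\Theta<0$ for large $k$.

(iii) Let $\dot\xi=A\xi+Bu$ be controllable. Let $S(\xi,u)$ be a quadratic form with $\int_0^TS\,dt\ge0$ for all $T$ and all trajectories with $\xi(0)=0$. Then some $P\ge0$ satisfies $2\xi^TP(A\xi+Bu)\le S(\xi,u)$ for all $\xi,u$.

**Lemma 2** (two-term bound, cf. [9]). For every admissible delay, $q=v(t-\tau)-\bar v$ satisfies $\|q\|_T\le\ell\|\dot v\|_T$.

*Proof.* We have
$$
q(t)=\tfrac12\int_{t-\tau_M}^{t-\tau(t)}\dot v\,ds-\tfrac12\int_{t-\tau(t)}^{t-\tau_m}\dot v\,ds.\tag{3}
$$
Thus $|q(t)|\le\frac12\int_{t-\tau_M}^{t-\tau_m}|\dot v|\,ds$, and Young's inequality applies. ∎

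Call a real, stable, proper rational function $N$ an *$\varepsilon$-approximant* if
$$
|N(i\omega)-\bar N(i\omega)|\le\varepsilon\ell|\omega|\quad\text{for all real }\omega.
$$
Then $N(0)=1$ and $\|(N-\bar N)v\|_T\le\varepsilon\ell\|\dot v\|_T$.

**Lemma 3.** Let $R_k$ be the $[k/k]$ Padé approximant of $e^{-s}$. Then $N(s)=\frac12(R_k(\tau_ms)+R_k(\tau_Ms))$ is an $\varepsilon$-approximant with
$$
\varepsilon=\frac{\tau_m+\tau_M}{(k+1)\ell}.
$$
Its order is at most $2k$, and at most $k$ if $\tau_m=0$.

*Proof.* We use the following classical facts [18]. One has $R_k(s)=Q(-s)/Q(s)$, where $Q$ is a rescaled reverse Bessel polynomial. It is Hurwitz, $|Q(i\omega)|\ge Q(0)=1$, and
$$
Q(s)e^{-s}-Q(-s)=\pm\frac{s^{2k+1}}{(2k)!}\int_0^1t^k(1-t)^ke^{-st}dt .
$$
Since $(2k)!/k!\ge(k+1)^k$, it follows that
$$
|R_k(i\omega)-e^{-i\omega}|\le\frac{|\omega|}{2k+1}\Big(\frac{|\omega|}{k+1}\Big)^{2k}.
$$
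Use this bound for $|\omega|\le k+1$, and the trivial bound $2$ otherwise. The error is then at most $2|\omega|/(k+1)$ for all $\omega$. Rescaling and averaging proves the claim. ∎

The last lemma constructs a signal of small energy whose moving average dominates a given function. Throughout, $b=2\coth2\approx2.075$.

**Lemma 4.** Let $g\in H^1[0,T]$ vanish on $[0,2\ell]$. There is $\psi\ge0$, supported in $[0,T]$, such that
$$
\frac1{2\ell}\int_{t-2\ell}^t\psi\,ds\ge|g(t)|\quad(0\le t\le T),\qquad \|\psi\|^2\le b\big(\|g\|_T^2+\ell^2\|\dot g\|_T^2\big).
$$

*Proof.* Rescale time so that $2\ell=1$, and put $M^2=b(\|g\|_T^2+\frac14\|\dot g\|_T^2)$. For $1\le t\le T$, let $\mathbf 1_t$ be the indicator of $[t-1,t]$, and let
$$
k_t(s)=\frac{\mathbf 1_t(s)}{\sinh2}\Big(\cosh 2(s-t+1),\ \sinh2(s-t+1)\Big).
$$
Integrating the derivative of $g(s)\sinh2(s-t+1)$ gives $g(t)=\langle k_t,(2g,\dot g)\rangle$.

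For $\theta=|t-t'|\le1$, direct integration and the convexity of $\sinh$ give
$$
0\le\langle k_t,k_{t'}\rangle=\frac{\cosh2\,\sinh(2-2\theta)}{2\sinh^22}\le\frac b4(1-\theta)=\frac b4\langle\mathbf 1_t,\mathbf 1_{t'}\rangle .
$$
Both inner products vanish for $\theta>1$. Hence, for finitely many $t_j\in[1,T]$ and $c_j\ge0$,
$$
\sum c_j|g(t_j)|=\Big\langle\sum c_j\operatorname{sgn}(g(t_j))k_{t_j},\,(2g,\dot g)\Big\rangle\le M\Big\|\sum c_j\mathbf 1_{t_j}\Big\|.
$$

Let $\psi$ have least norm subject to the finitely many constraints $\langle\psi,\mathbf 1_{t_j}\rangle\ge|g(t_j)|$. By the Karush–Kuhn–Tucker conditions, $\psi=\sum c_j\mathbf 1_{t_j}$ with $c_j\ge0$ and $\|\psi\|^2=\sum c_j|g(t_j)|$. Therefore $\|\psi\|\le M$.

By weak compactness of the ball of radius $M$, a single $\psi$ in that ball meets the constraints for all $t\in[1,T]$. Replace it by $|\psi|$. The constraints for $t<1$ then hold because $g$ vanishes there. ∎

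## 3 $H_\infty$ performance analysis

For $K\in H_\infty$, write the error in the two-term model as
$$
z-K\bar y=Gw-Fq,\qquad F=KJ.\tag{4}
$$
The first theorem shows that the worst case over all delays equals one ordinary $H_\infty$ norm, up to a factor below $3/2$.

**Theorem 1.** Let Assumption 1 hold, and put $\rho=2\sqrt2\,\ell d/\pi$. Let $\nu(K)=\|[\,G\ \ \rho F\,]\|_\infty$, with $\nu(K)=\infty$ if $G\notin H_\infty$. Then
$$
\nu(K)\le\gamma(K)\le\sqrt{1+\pi^2/8}\;\nu(K).
$$

*Proof.* By (4) and Lemma 2,
$$
\|e\|^2\le\nu(K)^2\big(\|w\|^2+\|q\|^2/\rho^2\big)\le\nu(K)^2(1+\pi^2/8)\|w\|^2.
$$
This is the upper bound.

For the lower bound, suppose $\gamma=\gamma(K)<\infty$. Given a measurable $\chi(t)\in\{\pm1\}$, take $\tau=\tau_m$ where $\chi=1$ and $\tau=\tau_M$ elsewhere. Then
$$
e=Gw-F(\chi\,\delta w).
$$
Averaging the cases $\chi\equiv1$ and $\chi\equiv-1$ shows that $G\in H_\infty$.

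Now fix $a\in L_2$ and put $f=F^*a$. Passing to adjoints for $\chi$ and for $-\chi$ gives $\|G^*a\pm\delta^*(\chi f)\|\le\gamma\|a\|$. By the parallelogram law,
$$
\|G^*a\|^2+\|\delta^*(\chi f)\|^2\le\gamma^2\|a\|^2 .
$$
Given $w_0\ne0$, choose $\chi$ to be the sign of $f^T\delta w_0$ and pair $\delta^*(\chi f)$ with $w_0$. This yields
$$
\|G^*a\|^2+\frac1{\|w_0\|^2}\Big(\int_0^\infty|f^T\delta w_0|\,dt\Big)^2\le\gamma^2\|a\|^2.\tag{5}
$$

Let $\omega>0$ be a Lebesgue point of $G(i\cdot)$ and $F(i\cdot)$, and let $\alpha$ be a complex vector. Take $a=\operatorname{Re}(\alpha e^{i\omega t})$ and $w_0=D_r^T/d$ on $[0,T]$, both zero afterwards.

By Plancherel's theorem and the Fejér–Lebesgue theorem, $G^*a$ and $f$ differ by $o(\sqrt T)$ in $L_2$ from the sinusoids on $[0,T]$ with complex amplitudes $G(i\omega)^*\alpha$ and $\phi=F(i\omega)^*\alpha$. Also $\|w_0\|^2=T$, and $\delta w_0=\ell d$ on $[\tau_M,T]$. The mean of $|\cos|$ is $2/\pi$. Dividing (5) by $T$ and letting $T\to\infty$ therefore gives
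$$
\tfrac12|G(i\omega)^*\alpha|^2+\frac{4\ell^2d^2}{\pi^2}|\phi|^2\le\tfrac12\gamma^2|\alpha|^2 .
$$
This holds for almost every $\omega>0$ and every $\alpha$, so $\nu(K)\le\gamma$. ∎

A nonlinear estimator has no adjoint, so a different argument is needed. We construct two scenarios that produce identical measurements.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\Phi$ be a causal estimator with $\gamma(\Phi)<\infty$. If $w$ and $q$ give $\bar y=0$ on $[0,T]$ in the two-term model, then
$$
\|z\|_T^2\le\gamma(\Phi)^2\Big[(1+b)\|w\|_T^2+\frac{b}{\ell^2d^2}\|q\|_T^2\Big].\tag{6}
$$

*Proof.* All signals in (6) belong to the time-invariant model (2). We may therefore delay them and assume that $w$ and $q$ vanish on $[0,2\ell]$. Set $w=0$ after $T$.

On $[0,T]$ we have $\sigma n_1+q=-\bar v$. Replace $(n_1,q)$ pointwise by the minimizer of $(1+b)n_1^2+bq^2/(\ell d)^2$ under this constraint. This leaves $x$, $v$, $z$ and $\bar y$ unchanged and does not increase the right side of (6).

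Now $q=-\vartheta\bar v$ for a constant $\vartheta\in(0,1]$. Hence $q$ vanishes up to time $2\ell+\tau_m$, and $\|\dot q\|_T\le d\|w\|_T$.

Apply Lemma 4 to $g(t)=q(t+\tau_m)$ on $[0,T-\tau_m]$, taking $\psi=0$ if $T\le2\ell+\tau_m$. Put $w_0=D_r^T\psi/(\ell d^2)$. Then
$$
\delta w_0\ge|q|\ \text{ on }[0,T],\qquad\|w_0\|^2\le b\Big(\frac{\|q\|_T^2}{\ell^2d^2}+\|w\|_T^2\Big).\tag{7}
$$
Let $\theta=q/\delta w_0\in[-1,1]$, with $\theta=0$ where $\delta w_0=0$.

Consider the disturbances $w^\pm=w_0\pm w$, with road signals $v^\pm=v_0\pm v$. The number $\bar v^\pm(t)\pm\theta(t)\,\delta w^\pm(t)$ lies between $v^\pm(t-\tau_m)$ and $v^\pm(t-\tau_M)$. By continuity, it equals $v^\pm(t-\tau^\pm(t))$ for some $\tau^\pm(t)\in[\tau_m,\tau_M]$. Choosing the least such value makes $\tau^\pm$ measurable. After $T$, set $\tau^\pm=\tau_m$.

Assumption 2 gives $D_1w_0=0$. Thus, on $[0,T]$,
$$
y_1^\pm=\bar v_0+\theta\,\delta w\pm(\bar v+q+\sigma n_1)=\bar v_0+\theta\,\delta w,
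\qquad y_0^+-y_0^-=2y_0=0 .
$$
The measurements agree on $[0,T]$, and so do the estimates. Hence $2z=e^+-e^-$ there, and
$$
\|z\|_T^2\le\tfrac12\big(\|e^+\|^2+\|e^-\|^2\big)\le\gamma(\Phi)^2\big(\|w_0\|^2+\|w\|_T^2\big).
$$
Together with (7), this proves (6). ∎

## 4 Filter design

Fix an $\varepsilon$-approximant $N(s)=C_N(sI-A_N)^{-1}B_N+D_N$ with $A_N$ Hurwitz, and put $r=(1+\varepsilon)\ell$. With $\xi=(x,v,x_N)$ and $p=v(t-\tau)-Nv$, system (1) becomes
$$
\dot\xi=\mathcal A\xi+\mathcal Bw,\qquad y=\mathcal C\xi+\mathcal Dw+Jp,\qquad z=\mathcal E\xi,\tag{8}
$$
where $\mathcal E=[E\ \ 0\ \ 0]$ and
$$
\mathcal A=\begin{bmatrix}A&B_r&0\\0&0&0\\0&B_N&A_N\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}B_w\\D_r\\0\end{bmatrix},\quad
\mathcal C=\begin{bmatrix}C_0&0&0\\0&D_N&C_N\end{bmatrix},\quad
\mathcal D=\begin{bmatrix}D_0\\D_1\end{bmatrix}.
$$
The only eigenvalue of $\mathcal A$ outside the open left half-plane is a simple zero. It is controllable because $D_r\neq0$, and observable because $N(0)=1$. So (8) is stabilizable and detectable.

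The design condition is the following LMI in $P>0$, $Y$, $\lambda>0$ and $\gamma^2$:
$$
\begin{bmatrix}
P\mathcal A-Y\mathcal C+(P\mathcal A-Y\mathcal C)^T+\mathcal E^T\mathcal E&P\mathcal B-Y\mathcal D&-YJ\\
*&-\gamma^2I+\lambda r^2D_r^TD_r&0\\
*&*&-\lambda
\end{bmatrix}<0.\tag{9}
$$
Let $\gamma_N$ be the infimum of the feasible $\gamma>0$.

**Theorem 3.** Let Assumption 1 hold.

(a) The LMI (9) is feasible for all sufficiently large $\gamma$. For any solution, put $L=P^{-1}Y$. The filter
$$
\dot{\hat\xi}=(\mathcal A-L\mathcal C)\hat\xi+Ly,\qquad\hat z=\mathcal E\hat\xi\tag{10}
$$
is stable and has level less than $\gamma$. If $w=0$, its error decays exponentially from any initial state and bounded initial history.

(b) For arbitrary noise matrices $D_0$ and $D_1$,
$$
\gamma_{\rm lin}\le\gamma_N\le\sqrt{1+\tfrac{\pi^2}8(1+2\varepsilon)^2}\;\gamma_{\rm lin}.
$$

(c) If Assumption 2 also holds, then
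$$
\gamma_{\rm all}\le\gamma_N\le\sqrt{1+b+b(1+2\varepsilon)^2}\;\gamma_{\rm all}.
$$

*Proof.* (a) By detectability, $P$ and $Y$ can be chosen to make the first diagonal block negative definite. Taking $\lambda$ large and then $\gamma$ large gives (9).

For any solution, the first block shows that $\mathcal A-L\mathcal C$ is Hurwitz. The error $\tilde\xi=\xi-\hat\xi$ obeys
$$
\dot{\tilde\xi}=(\mathcal A-L\mathcal C)\tilde\xi+(\mathcal B-L\mathcal D)w-LJp.
$$
Since (9) is strict, there is $\gamma'<\gamma$ with
$$
\frac d{dt}\,\tilde\xi^TP\tilde\xi+|e|^2\le\gamma'^2|w|^2+\lambda\big(|p|^2-r^2|D_rw|^2\big).
$$
Lemma 2 and the definition of an approximant give $\|p\|_T\le r\|D_rw\|_T$. Integration then yields $\|e\|\le\gamma'\|w\|$.

If $w=0$, then $v$ is constant for $t\ge0$. As $N(0)=1$, the signal $p$ decays exponentially, and so does $\tilde\xi$. This proves (a) and the left inequalities in (b) and (c).

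We prove the right inequalities together.

*Step 1: an inequality for the two-term model.* Let $\gamma_0<\infty$ be the level of a competing estimator. Put
$$
(\beta_0,\beta_1)=(0,\pi^2/8)\ \text{ in case (b)},\qquad(\beta_0,\beta_1)=(b,b)\ \text{ in case (c)}.
$$
We claim that for each $\zeta>1$ there is $\mu$ such that, for all $w$, $q$ and $T$,
$$
\|z\|_T^2\le\zeta\gamma_0^2\Big[(1+\beta_0)\|w\|_T^2+\frac{\beta_1}{\ell^2d^2}\|q\|_T^2\Big]+\mu\|\bar y\|_T^2.\tag{11}
$$
In case (b), this follows from $z=Gw-Fq+K\bar y$, Theorem 1, causality and the triangle inequality.

In case (c), replace $n_0$ by $n_0-\Sigma^{-1}\bar y_0$ and $q$ by $q-\bar y_1$. This makes the output zero without changing $z$. Theorem 2 and the triangle inequality then give (11).

*Step 2: passage to the rational model.* Regard $u=(w,p)$ as a free input of (8). Its output $y$ equals $\bar y$ for $q=p+(N-\bar N)v$. Moreover,
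$$
\frac{\|q\|_T^2}{\ell^2d^2}\le\Big((1+\varepsilon)\frac{\|p\|_T}{rd}+\varepsilon\|w\|_T\Big)^2\le(1+2\varepsilon)\Big((1+\varepsilon)\frac{\|p\|_T^2}{r^2d^2}+\varepsilon\|w\|_T^2\Big).
$$
Substituting into (11), we get
$$
\|z\|_T^2\le\mu_w\|w\|_T^2+\mu_p\|p\|_T^2+\mu\|y\|_T^2,\tag{12}
$$
with constants $\mu_w,\mu_p\ge0$ satisfying
$$
\mu_w+\mu_pr^2d^2=\zeta\gamma_0^2\big[1+\beta_0+\beta_1(1+2\varepsilon)^2\big].
$$
Let $\gamma^2$ exceed this number. Choose $\lambda>\mu_p$ with $\gamma^2-\lambda r^2d^2>\mu_w$. Then
$$
W:=\operatorname{diag}(\gamma^2I-\lambda r^2D_r^TD_r,\ \lambda)>W_0:=\operatorname{diag}(\mu_wI,\ \mu_p)\ge0.
$$

*Step 3: construction of $P$ and $Y$.* Write $\dot\xi$ for $\mathcal A\xi+\mathcal Bw$. Let $\mathcal R$ be the reachable subspace, and let $\mathcal Z$ be the space of pairs $(\xi,u)$ with $y=0$. We use three matrices.

- Lemma 1(iii), applied to (12) on $\mathcal R$, gives $P_1\ge0$ with $2\xi^TP_1\dot\xi+|z|^2\le u^TW_0u$ for $(\xi,u)\in\mathcal Z$ and $\xi\in\mathcal R$. We extend $P_1$ by zero on $\mathcal R^\perp$.
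- Choose $L_0$ with $\mathcal A-L_0\mathcal C$ Hurwitz. On $\mathcal Z$, $\dot\xi$ equals $(\mathcal A-L_0\mathcal C)\xi$ plus a linear function of $u$. So some $P_0>0$ and $c_0$ satisfy $2\xi^TP_0\dot\xi\le-|\xi|^2+c_0|u|^2$ on $\mathcal Z$.
- The unreachable modes are stable. So some $P_2\ge0$ satisfies $2\xi^TP_2\dot\xi=-\operatorname{dist}(\xi,\mathcal R)^2$.

Consider the quadratic form
$$
\Psi=2\xi^TP\dot\xi+|z|^2-u^TWu.
$$
For $P=P_1+c_1P_0$ with $c_1>0$ small, it is negative definite on $\mathcal Z\cap\{\xi\in\mathcal R\}$. By Lemma 1(ii), adding a large multiple of $P_2$ to $P$ makes it negative definite on all of $\mathcal Z$. It is also negative definite on $\{\xi=0\}$, since $W>0$.

Lemma 1(i), with $U=[I\ \ 0\ \ 0]$ and $V=[\mathcal C\ \ \mathcal D\ \ J]$, now provides $Y$ satisfying (9). Let $\zeta\downarrow1$ and take the infimum over competing estimators. ∎

*Remark.* To implement the design, choose $N$ from Lemma 3, minimize $\gamma^2$ subject to (9), and form (10). No search over tuning parameters is needed. As $\varepsilon\to0$, the factors in (b) and (c) tend to
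$$
\sqrt{1+\pi^2/8}<1.495\qquad\text{and}\qquad\sqrt{1+4\coth2}<2.27.
$$
In particular, under Assumption 2, no causal estimator improves on the best linear filter by a factor of $2.27$ or more.

The linear guarantee extends beyond the scalar integrator.

**Corollary 1.** Parts (a) and (b) of Theorem 3 hold in the following settings.

(i) The signal $v$ is a vector whose components share one delay, and $D_r$ has full row rank. Normalize $v$ and $y_1$ so that $D_rD_r^T=d^2I$, and use $-\lambda I$ as the last block of (9). Then $\pi^2/8$ is replaced by $\pi^2/4$, and the limiting factor is below $1.87$.

(ii) The plant is any stable finite-dimensional linear system, and the delayed signal $v\not\equiv0$ is a scalar linear function of its state. Write $\dot v=U(s)w$, put $d=\|U\|_\infty$, and replace $D_r^TD_r$ by $d^2I$ in (9). Then $\pi^2/8$ is replaced by $\pi^4\kappa^2/64$, where
$$
\kappa=d\Big/\sup_{\omega>0}\Big|U(i\omega)\frac{\sin\omega\ell}{\omega\ell}\Big|.
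$$
For a fixed plant, $\kappa\to1$ as $\ell\to0$. At $\kappa=1$ the limiting factor is below $1.59$.

*Proof.* Lemma 2, inequality (5), stabilizability and detectability remain valid. Only the choice of $w_0$ in (5) changes. This changes $\rho$, and hence $\beta_1=(\ell d/\rho)^2$.

In (i), take a real unit vector $\varsigma$ along the longer of $\operatorname{Re}\phi$ and $\operatorname{Im}\phi$, and use $w_0=D_r^T\varsigma/d$ on $[0,T]$. Since $|\varsigma^T\phi|^2\ge|\phi|^2/2$, we obtain $\rho=2\ell d/\pi$.

In (ii), take on $[0,T]$ a sinusoid $w_0$ of frequency $\omega_1$, with unit complex amplitude along $U(i\omega_1)^*$. Then $\|w_0\|^2\sim T/2$, and the steady-state amplitude of $\delta w_0$ is $|U(i\omega_1)\sin(\omega_1\ell)|/\omega_1$. For almost every $\omega$, the two frequencies are incommensurate, so the product of the two rectified unit sinusoids has mean $4/\pi^2$. Taking the supremum over $\omega_1$ gives $\rho=8\ell d/(\pi^2\kappa)$. ∎

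## 5 Examples

Both examples are analytical.

### 5.1 The quarter-car

For the quarter-car of [1] with positive parameters, the free dynamics dissipate mechanical energy at the rate $c_s(x_4-x_2)^2$. A bounded free trajectory with $x_4\equiv x_2$ has, successively, $x_3=0$, $x_2=x_4=0$ and $x_1=0$. By LaSalle's principle, $A$ is Hurwitz. Thus Theorem 3 applies whenever $D_r\ne0$.

By contrast, Theorem 1 of [1] requires
$$
PA_e+A_e^TP+\tau_MI_0^TQ_1I_0<0,\qquad Q_1>0,
$$
where $A_e$ is the delay-free matrix of the plant and filter together. The equation $\dot v=D_rw$ gives $A_e$ a zero row. The quadratic form above is nonnegative on a null vector of $A_e$, so the hypothesis never holds. The design LMI of [1] fails for the same reason. Passing to the error coordinates $\tilde\xi$ removes this obstruction.

For $\tau_m=0$ and any $\tau_M>0$, Theorem 3 gives the following guarantees. The last column requires Assumption 2.

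| $N$ | $\varepsilon$ | Filter order | Bound on $\gamma_N/\gamma_{\rm lin}$ | Bound on $\gamma_N/\gamma_{\rm all}$ |
|---|---|---|---|---|
| $1$ | $1$ | $5$, as in [1] | $3.48$ | $4.67$ |
| Lemma 3, $k=7$ | $1/4$ | $12$ | $1.95$ | $2.79$ |
| Lemma 3, $k=39$ | $1/20$ | $44$ | $1.58$ | $2.37$ |

### 5.2 Sharpness of the constant

**Proposition 1.** For any $\tau_m<\tau_M$ and any $c<\sqrt{1+\pi^2/8}$, there is a system (1) satisfying Assumption 1 such that $\gamma_N>c\,\gamma_{\rm lin}$ for every approximant $N$.

*Proof.* Rescale time so that $\ell=1$. Put $h=8/\pi^2$, choose $\omega_0>0$ with $\cos\omega_0=0$, and let
$$
S(s)=\frac{2\zeta s}{s^2+2\zeta s+\omega_0^2},\qquad\zeta>0.
$$
Consider the system without onboard sensors given by
$$
\dot v=w_1,\qquad y=v(t-\tau)+\sigma w_2,\qquad z=S(hw_1+\sigma w_2).
$$

*Lower bound on $\gamma_N$.* In (8), take complex amplitudes at frequency $\omega_0$ with
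$$
w_1=1,\qquad w_2=1/\sigma,\qquad p=-1-N(i\omega_0)/(i\omega_0).
$$
Since $\bar N(i\omega_0)=0$, we have $|p|\le1+\varepsilon=r$. Also $y=0$ and $z=h+1$. In the Hermitian form of (9), the terms containing $P$ and $Y$ vanish on this vector. Hence
$$
\gamma_N^2(1+\sigma^{-2})\ge(h+1)^2.\tag{13}
$$

*Upper bound on $\gamma_{\rm lin}$.* Take $K=S$. The error is $e=S(hw_1-\bar v-q)$, which does not depend on $\sigma$. Below, $o(1)$ refers to letting first $\zeta\to0$ and then $\omega_0\to\infty$. All estimates are uniform in $w_1$ and $\tau$, and norms are taken on the whole line.

Split $w_1=u_l+u_h$ into its parts with frequencies below and above $\omega_0/2$. Split $q=q_l+q_h$ accordingly, using (3). We have $\|S\|_\infty=1$, and both $\|Su_l\|$ and $\|S\bar v\|$ are $o(1)\|w_1\|$.

Write $u_h=\dot v_h$ with $\|v_h\|\le2\|w_1\|/\omega_0$. On $I_t=[t-\tau_M,t-\tau_m]$,
$$
|q_h(t)|^2\le4\sup_{I_t}v_h^2\le2\int_{I_t}v_h^2+8\int_{I_t}|v_hu_h|.
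$$
Integrating in $t$ gives $\|q_h\|=o(1)\|w_1\|$.

Next, $|q_l|\le m$, where $m(t)=\frac12\int_{I_t}|u_l|$. Both $\|m\|$ and $\|\dot m\|$ are at most $\|u_l\|$. Let $T_0=2\pi/\omega_0$ and
$$
a(t)=\frac1{T_0}\int_0^{T_0}e^{i\omega_0\theta}q_l(t-\theta)\,d\theta .
$$
Since $q_l$ is real,
$$
|a(t)|\le\frac2\pi\sup_{[t-T_0,t]}m\le\frac2\pi\Big(m(t)+\int_{t-T_0}^t|\dot m|\Big).
$$
Hence $\|a\|\le\frac2\pi(1+T_0)\|u_l\|$.

The frequency response from $q_l$ to $a$ is continuous and equals $1$ at $\omega_0$. As $\zeta\to0$, the response $S$ tends to zero uniformly away from $\pm\omega_0$. Since the spectrum of $q_l$ is symmetric,
$$
\|Sq_l\|^2\le2\|a\|^2+o(1)\|q_l\|^2\le(h+o(1))\|u_l\|^2.
$$
Altogether,
$$
\|e\|\le h\|u_h\|+\sqrt h\,\|u_l\|+o(1)\|w_1\|\le\big(\sqrt{h^2+h}+o(1)\big)\|w_1\|.
$$
Compare this with (13) for large $\sigma$. The claim follows because $(h+1)/\sqrt{h^2+h}=\sqrt{1+\pi^2/8}$. ∎

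## 6 Conclusions

For the delayed road information model of [1], one LMI produces a filter whose certified level is within a factor arbitrarily close to $\sqrt{1+\pi^2/8}$ of the best stable linear time-invariant filter. This constant is sharp for that LMI. Under Assumption 2, the same design is within a factor arbitrarily close to $\sqrt{1+4\coth2}$ of every causal estimator.

We have not computed the optimal level exactly, and richer multipliers may give a smaller factor. We also leave open whether the second constant is sharp and whether Assumption 2 can be removed.
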